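# Statistical uncertainty with imprecise data: a cubic law for boxes and confidence regions for robust regression

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imprecise data; Imprecise probability; Partial identification; Minimax rate; Missing data; Robust regression

## Abstract

When the values of interest are only known to lie in observed sets, and the coarsening is unrestricted, the most that can be learned is a set of probability distributions. We determine how fast this set can be learned in the Hausdorff distance induced by half-space probabilities. For $n$ observed boxes in $\mathbb R^D$ with at most $s\ge1$ imprecise coordinates each, the minimax error is $\min\{1,s\sqrt{D/n}\}$ up to logarithmic factors, and maximum likelihood attains it. For $s=D$, a small fixed error therefore takes of order $D^3$ observations, against $D$ for precise data. The lower bound already holds when every coordinate is either observed or missing. For each fixed semialgebraic family of observations, the error is $O(n^{-1/2})$.

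As a consequence, we obtain finite-sample confidence regions for least quantile regression with semialgebraic data and regression functions. They contain the whole sharp identification region, and exceed it only as much as an additional fraction $O(n^{-1/2})$ of incorrect observations would. For linear least median regression with boxes and $s\ge\log D$, a small fixed accuracy in this sense takes between order $Ds$ and order $Ds^2$ observations.

## 1. Introduction

Rounding, grouping and nonresponse replace the values of interest by sets. Cattaneo and Wiencierz [9] separate the resulting uncertainty into two parts. *Indetermination* remains even when the distribution of the observed sets is known, since a whole identification region [18] of distributions for the precise data is compatible with it. *Statistical uncertainty* comes from having to estimate that region. Their Likelihood-based Imprecise Regression (LIR), developed further in [28], extends least quantile regression [23] and returns a set of functions meant to describe both parts.

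This leaves two questions. The first is how large the statistical uncertainty is. The second is whether there is a confidence region for the optimal regression functions that leaves, in large samples, only the indetermination. The confidence statements of [9] concern the residual quantile of one function at a time, and the LIR result can remain larger than the identification region however many data are collected (Example 3).

Earlier work on these questions is mainly of two kinds. The first studies empirical upper and lower probabilities of a class of events; see [20]. These bound each event separately, and do not tell us whether one compatible distribution satisfies several constraints at once. The second treats identification regions as expectations of random sets, whose limit theory [1,12] rests on compactness. This gives sharp results for finite-dimensional moment problems [6,7]; see [24] for a comparison of the regions arising in regression. Fankhauser and Peled [10] have recently treated conditional moment models with continuous moment functions and interval covariates, restoring compactness by downweighting the instruments. Least quantile regression, however, imposes a continuum of discontinuous constraints of equal weight.

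In the present paper, we answer both questions without assumptions on the distribution of the precise data or on the coarsening mechanism. Comparing distributions on $\mathbb R^D$ through their half-space probabilities, we find three levels of difficulty.

* The distance from the identification region to **one convex hypothesis** can be estimated with error $O(\sqrt{D/n})$, whatever the observed sets are (Theorem 1).
* The **whole region** can be estimated with error $O(n^{-1/2})$ for each semialgebraic family of observations (Theorem 2). For boxes with at most $s$ imprecise coordinates, the minimax error is $\min\{1,s\sqrt{D/n}\}$ up to logarithms (Theorems 3 and 4). This cubic law, $n\approx Ds^2$, is our main result.
* For **unrestricted convex polygons** in the plane, the whole region has no uniformly consistent estimator (Example 1).

For regression with semialgebraic data and functions, a confidence region for the sharp identification region is obtained by slightly increasing the error probability $\varepsilon$ in the model of [9] (Theorem 5). Theorem 6 gives lower bounds for all regions of this kind in the linear median case.

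There is a close connection with adversarially robust learning. Uniform convergence can fail there [22], although one good predictor can be learned from a sample linear in the Vapnik–Chervonenkis (VC) dimension [14,21]. Our upper bounds use uniform approximation of threshold networks by sampling [3] and by discrepancy theory [17,19], together with sign counting as in [13]. Our lower bounds combine the idea of storing many bits in one real parameter [4] with Gallager's codes [11]. The codes keep the margin independent of the dimension.

The paper is organized as follows. Section 2 sets up the model and treats convex hypotheses. Section 3 determines the statistical uncertainty about the whole identification region, and Section 4 applies the results to regression.

## 2. Imprecise data

Let $\mathcal V^*$ be a family of nonempty subsets of $\mathbb R^D$, indexed by a standard Borel space so that the relation $v\in A$ is Borel. As in [9], the pairs $(V_i,V_i^*)$ of precise and imprecise data are independent and identically distributed, with

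$$\Pr(V_i\in V_i^*)\ge1-\varepsilon. \tag{1}$$

We observe $V_1^*=A_1,\dots,V_n^*=A_n$. Let $\mu$ be the distribution of $V_i^*$, and let $\hat\mu$ be its maximum likelihood estimate, the empirical distribution.

The identification region $[\mu]_\varepsilon$ is the convex set of all distributions of $V_i$ compatible with $\mu$ and (1). For $\varepsilon\ge1$ it contains every distribution. Measurable choices of points in the observed sets exist by the Jankov–von Neumann theorem [16].

A family $\{S_w\}$ of subsets of $\mathbb R^D$ is *semialgebraic* if the relation $v\in S_w$ and the range of the finite-dimensional parameter $w$ are described by finite Boolean combinations of polynomial inequalities. Examples are half-spaces, orthants, boxes, ellipsoids, and polygons with a bounded number of vertices. We fix a semialgebraic family $\mathcal S\ni\varnothing$ of test sets, denote its (finite) VC dimension by $d$, and put

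$$\|P-Q\|=\sup_{S\in\mathcal S}|P(S)-Q(S)|.$$

For two sets of distributions, $\operatorname{dist}$ is the infimum of the distances between their elements, and $d_H$ is the Hausdorff distance. We measure the statistical uncertainty by

$$U_n=\sup_{\varepsilon\in[0,1]}d_H\big([\hat\mu]_\varepsilon,[\mu]_\varepsilon\big).$$

This one number bounds the error in the endpoints of the identification interval of every 1-Lipschitz characteristic of the precise data.

We write $Ph=\int h\,dP$. The positive constants $c,C$ are absolute, while $K$ may depend on the semialgebraic families; all may change from line to line. Where measurability is not evident, expectations and probabilities of exceptional events are outer ones.

We use two standard facts. First, the empirical distribution $P_n$ of a precise sample from $P$ satisfies

$$\|P_n-P\|\le C\sqrt{(d+\log(2/\alpha))/n} \tag{2}$$

with probability at least $1-\alpha$ [27]. Second, the sign conditions of $L$ polynomials of degree at most $g$ in $k$ variables have altogether at most

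$$(CgL)^k \tag{3}$$

connected components [5, Chapter 7].

### 2.1. Upper expectations

Let $\mathcal H(\mathcal S)$ consist of the finite sums $\sum_ja_j1_{S_j}$ with $S_j\in\mathcal S$ and $\sum_j|a_j|\le1$. Let $\mathcal H_m(\mathcal S)$ consist of the averages of at most $m$ functions $\pm1_S$. We define $h^*(A)=\max_{v\in A}h(v)$ and

$$\Delta_{\mathcal S}(\mu,\mu')=\sup_{h\in\mathcal H(\mathcal S),\ |t|\le1}\big|(\mu-\mu')(h^*\vee t)\big|.$$

Each function $h^*\vee t$ has oscillation at most 1. By the bounded differences inequality, with probability at least $1-\alpha$,

$$\Delta_{\mathcal S}(\hat\mu,\mu)\le E\Delta_{\mathcal S}(\hat\mu,\mu)+\sqrt{\log(1/\alpha)/n}. \tag{4}$$

**Lemma 1.** *Let $h:\mathbb R^D\to[-1,1]$ be Borel, with finitely many values and maximum $M$. For $\varepsilon\in[0,1]$,*

$$\sup_{P\in[\mu]_\varepsilon}Ph=\min_{-1\le t\le M}\big\{\mu(h^*\vee t)+\varepsilon(M-t)\big\}.$$

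*For $\varepsilon=0$ this equals $\mu h^*$.*

**Proof.** The inequality $h(v)\le(h^*(A)\vee t)+(M-t)1\{v\notin A\}$ gives "$\le$".

Conversely, let $t$ be an $\varepsilon$-quantile of $h^*$ belonging to its range. After randomization, there is an event of probability $\varepsilon$ between $\{h^*<t\}$ and $\{h^*\le t\}$. On this event let $V_i$ maximize $h$ over $\mathbb R^D$, and otherwise let it maximize $h$ over $V_i^*$. Then (1) holds and $Eh(V_i)=\mu(h^*\vee t)+\varepsilon(M-t)$. □

Hence the upper expectations of any $h\in\mathcal H(\mathcal S)$ under $[\mu]_\varepsilon$ and $[\mu']_\varepsilon$ differ by at most $\Delta_{\mathcal S}(\mu,\mu')$.

**Lemma 2.** *There are $\beta<2$ and $K$, depending only on $d$, such that for $0<\delta\le1$ every $h\in\mathcal H(\mathcal S)$ is uniformly within $\delta$ of a function in $\mathcal H_m(\mathcal S)$, where $m=\lceil K\delta^{-\beta}\rceil$.*

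**Proof.** Up to an arbitrarily small uniform error, $h$ is an average of functions $\sigma_j1_{S_j}$ with $\sigma_j=\pm1$. Consider the subsets $\{j:v\in S_j,\ \sigma_j=\sigma\}$ of the index set, for $v\in\mathbb R^D$ and $\sigma=\pm1$. Their VC dimension is bounded in terms of $d$, because the dual VC dimension of $\mathcal S$ is less than $2^{d+1}$ [2].

By [19], a finite set system of bounded VC dimension has a subsample of size at most $K\delta^{-\beta}$, with $\beta<2$, that reproduces all relative frequencies within $\delta/3$. Average over this subsample. □

### 2.2. Distances between identification regions

Let $\overline{\mathcal S}$ be the closure of $\mathcal S$ under pointwise convergence of indicators, along arbitrary nets.

**Lemma 3.** *The class $\overline{\mathcal S}$ is contained in a semialgebraic family $\mathcal S'$. For nonempty convex sets $\mathcal P,\mathcal Q$ of distributions,*

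$$\operatorname{dist}(\mathcal P,\mathcal Q)=\sup_{h\in\mathcal H(\overline{\mathcal S})}\Big(\inf_{Q\in\mathcal Q}Qh-\sup_{P\in\mathcal P}Ph\Big).$$

**Proof.** The first assertion is an elementary case of results in [26]. Take a universal net of polynomials in a space of dimension $r$. Unless they are eventually zero, their normalizations converge to a nonzero polynomial $\pi_1$, which gives the limiting sign wherever $\pi_1\ne0$. Repeat the argument with the restrictions to $\{\pi_1=0\}$, which form a space of smaller dimension. The limiting sign at $v$ is thus the sign of the first nonzero entry of $(\pi_1(v),\dots,\pi_r(v))$, for suitable polynomials in the original space. Applying this to each polynomial in the description of $\mathcal S$ gives $\mathcal S'$.

By (2), every distribution is a limit of finitely supported ones, uniformly on $\mathcal S'$. For finitely supported distributions, the classes $\mathcal S$ and $\overline{\mathcal S}$ define the same distance. They therefore do so for all distributions, which proves "$\ge$".

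For the converse, suppose that the distance is positive, and view distributions as elements of $\ell^\infty(\mathcal S)$. The Hahn–Banach theorem gives a functional $\Lambda$ of norm 1 with $\Lambda(Q)-\Lambda(P)\ge\operatorname{dist}(\mathcal P,\mathcal Q)$ for all $P\in\mathcal P$, $Q\in\mathcal Q$. Let $\phi(v)$ be the value of $\Lambda$ at the point mass in $v$. By the bipolar theorem, $\phi$ is a pointwise limit of a net in $\mathcal H(\mathcal S)$.

Fix $\delta>0$. Since $\mathcal H_m(\overline{\mathcal S})$ is pointwise compact, Lemma 2 yields $h\in\mathcal H_m(\overline{\mathcal S})$ with $|\phi-h|\le\delta$ everywhere. Then $|\Lambda(P)-Ph|\le\delta$ for finitely supported $P$, and by approximation for all $P$. Let $\delta\to0$. □

Taking one of the two sets to be a singleton and using Lemma 1, we obtain

$$U_n\le\Delta_{\mathcal S'}(\hat\mu,\mu),\qquad d_H([\mu']_0,[\mu]_0)=\sup_{h\in\mathcal H(\overline{\mathcal S})}|(\mu'-\mu)h^*|. \tag{5}$$

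### 2.3. Convex hypotheses

The next result is a finite-sample version of the two-sided argument used in strong laws for noncompact random sets [15].

**Theorem 1.** *Let $\mathcal V^*$ be arbitrary. Fix $\varepsilon$ and a nonempty convex set $\mathcal Q$ of distributions. With probability at least $1-\alpha$,*

$$\big|\operatorname{dist}([\hat\mu]_\varepsilon,\mathcal Q)-\operatorname{dist}([\mu]_\varepsilon,\mathcal Q)\big|\le C\sqrt{(d+\log(2/\alpha))/n}.$$

**Proof.** We may assume $\varepsilon\le1$. Call the two distances $\hat r$ and $r$, and put $u=\sqrt{\log(3/\alpha)/n}$.

Choose $P\in[\mu]_\varepsilon$ within $r+1/n$ of $\mathcal Q$. Realize the sample together with precise data of distribution $P$ satisfying (1). With probability at least $1-\alpha/3$, the fraction of indices with $V_i\notin A_i$ is at most $\varepsilon+u$. Moving a mass of at most $u$ back into the corresponding sets turns $P_n$ into an element of $[\hat\mu]_\varepsilon$. Hence $\hat r\le r+1/n+u+\|P_n-P\|$, and (2) applies.

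For the other direction, choose $h$ attaining the supremum in Lemma 3 for $[\mu]_\varepsilon$ and $\mathcal Q$ within $1/n$. Let $t$ attain the minimum in Lemma 1 for $\mu$. Using the same $h,t$ for $\hat\mu$ gives $\hat r\ge r-1/n-(\hat\mu-\mu)(h^*\vee t)$. Hoeffding's inequality completes the proof. □

## 3. Statistical uncertainty

Theorem 1 concerns a hypothesis fixed in advance. A confidence region for a whole identification region involves infinitely many hypotheses, so we now turn to $U_n$.

### 3.1. Determination of the rate for semialgebraic data

**Theorem 2.** *If $\mathcal V^*$ is semialgebraic, there is a constant $K$, depending only on $\mathcal S$ and $\mathcal V^*$, such that for every $\mu$ and $n$,*

$$EU_n\le E\Delta_{\mathcal S'}(\hat\mu,\mu)\le K/\sqrt n.$$

*Moreover, $\sqrt n\,d_H([\hat\mu]_0,[\mu]_0)$ converges in distribution to $\sup_{h\in\mathcal H(\overline{\mathcal S})}|\mathbb G_\mu h^*|$, where $\mathbb G_\mu$ is the $\mu$-Brownian bridge. The ordinary bootstrap estimates this limit distribution consistently.*

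**Proof.** We first count the vectors $(h^*(A_1),\dots,h^*(A_n))$ with $h\in\mathcal H_m(\mathcal S')$, for $m\ge2$. Fix the number of terms of $h$ and their signs, and collect their $O(m)$ parameters in a vector $w$. There are $O(m)$ polynomials of bounded degree in $(v,w)$ such that $h^*(A_i)$ is determined by the set of sign vectors they attain as $v$ varies.

Apply the projection step of cylindrical algebraic decomposition [5, Sections 5.1 and 11.1] to the $D$ variables $v$. This produces at most $m^K$ polynomials in $w$ of degree at most $K$, such that the set of attained sign vectors is constant on each connected component of each of their sign conditions. Collecting these polynomials for all $i$ and using (3), we find at most $(nm)^{Km}$ vectors.

Now suppose that $M\ge2$ functions $h^*$, with $h\in\mathcal H_m(\mathcal S')$, are more than $\delta$ apart in $L^2(\mu')$ for some distribution $\mu'$. Any two differ with probability greater than $\delta^2/4$. A union bound shows that they are all distinguished by some $n'=\lceil8\delta^{-2}\log M\rceil$ observations. Thus $M\le(n'm)^{Km}$, which implies $\log M\le Km\log(2m/\delta)$.

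The map $(h,t)\mapsto h^*\vee t$ is 1-Lipschitz in the uniform norm. By Lemma 2 and a grid for $t$, the class

$$\{h^*\vee t:h\in\mathcal H(\mathcal S'),\ |t|\le1\}$$

has $L^2(\mu')$ entropy at most $K\delta^{-\beta}\log(2/\delta)$, uniformly in $\mu'$. Since $\beta<2$, the uniform entropy integral is finite. The class is a countable union of semialgebraically parametrized classes, so the usual measurability conditions hold. The maximal inequality, the Donsker theorem and the bootstrap theorem [27, Theorems 2.14.1, 2.5.2 and 3.6.1], together with (5), give the assertions. □

### 3.2. Determination of an upper bound for boxes

For the rest of Section 3, $\mathcal S$ is the family of open half-spaces $\{v:\langle u,v\rangle>b\}$. For $1\le s\le D$, let $\mathcal V_s^*$ consist of the products of $D$ nonempty closed intervals, possibly unbounded, of which at most $s$ are not singletons.

The limit sets in $\overline{\mathcal S}$ can have order $D^2$ parameters, so (5) would not give the right dependence on $D$. The next lemma avoids them.

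**Lemma 4.** *For distributions $\mu,\mu'$ on $\mathcal V_s^*$ and all $\varepsilon\in[0,1]$,*

$$d_H([\mu]_\varepsilon,[\mu']_\varepsilon)\le3\Delta_{\mathcal S}(\mu,\mu').$$

**Proof.** Write $\Delta=\Delta_{\mathcal S}(\mu,\mu')$, fix $P\in[\mu]_\varepsilon$, and enumerate the rational open half-spaces as $S_1,S_2,\dots$ By Lemma 1 and separation in $\mathbb R^k$, there is $Q_k\in[\mu']_\varepsilon$ with $|Q_k(S_j)-P(S_j)|\le\Delta+1/k$ for $j\le k$.

Compactify $\mathbb R^D$ by its sphere of directions at infinity, and describe boxes by their endpoints in $[-\infty,\infty]^{2D}$. Along a subsequence, the joint distributions defining the $Q_k$ converge weakly to that of a pair $(V,A)$ with $A\sim\mu'$. The portmanteau theorem for open sets gives

$$\Pr(V\in\mathbb R^D\setminus A)\le\varepsilon,\qquad\Pr(V\in S_j)\le P(S_j)+\Delta.$$

Every open or closed half-space is the pointwise limit of a sequence of rational open ones, so the second inequality extends to all half-spaces.

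For rational $u,b$, the half-space $\{\langle u,v\rangle>b\}$ together with the directions $\omega$ satisfying $\langle u,\omega\rangle>0$ is open in the compactification. Letting $b\to\infty$ shows that these directions have probability at most $\Delta$. The same holds for $-u$. Choose a vector whose orthogonal directions have probability zero, and approximate it by rational vectors. Fatou's lemma then shows that $V$ is at infinity with probability at most $2\Delta$.

On that event, replace $V$ by a point of $A$. The resulting $Q\in[\mu']_\varepsilon$ satisfies $Q(S)\le P(S)+3\Delta$ for all open and closed half-spaces. Taking complements gives $\|P-Q\|\le3\Delta$. Finally, exchange $\mu$ and $\mu'$. □

**Theorem 3.** *Let $\mathcal V^*=\mathcal V_s^*$, and suppose that $\rho:=(s+\log n)\sqrt{D/n}\le1$. In the half-space distance, for every $\mu$,*

$$EU_n\le3E\Delta_{\mathcal S}(\hat\mu,\mu)\le C\rho\log^{3/2}(e/\rho).$$

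**Proof.** The first inequality is Lemma 4. For the second, fix $A_1,\dots,A_n$ and put $r=s+\log n$.

Given $h=\sum_ja_j1_{S_j}\in\mathcal H(\mathcal S)$, draw $\operatorname{sign}(a_j)1_{S_j}$ with probability $|a_j|$, and zero with the remaining probability. Let $h'$ be the average of $m$ independent draws. For $v\in A_i$, the functions $(u,b)\mapsto\langle u,v\rangle-b$ lie in a vector space of dimension at most $s+1$. Their positivity sets therefore have VC dimension at most $s+1$. Apply (2) to the draws, for each sign and each box, and take a union bound. With positive probability, $|h-h'|\le C\sqrt{r/m}$ on $\bigcup_iA_i$. Hence $m=\lceil Cr/\delta^2\rceil$ terms approximate all values $h^*(A_i)$ within $\delta$.

We next count the vectors $(h'^*(A_i))_{i\le n}$. On the affine hull of $A_i$, consider the $m$ affine functions defining $h'$, the at most $2s$ functions defining the faces of $A_i$, the at most $s$ free coordinates, and the constant 1. Their coefficient matrix has full column rank. The signs of its maximal minors determine which sign vectors these functions attain, because the chirotope of a vector configuration determines its covectors [8, Chapter 3]. Together with the $m$ signs in $h'$, they therefore determine $h'^*(A_i)$.

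Over all boxes, there are at most

$$n\Big(\frac{e(m+3s+1)}{s+1}\Big)^{s+1}$$

such minors. Each is a polynomial of degree at most $s+1$ in the $m(D+1)$ parameters of $h'$. By (3), the logarithm of the number of vectors is at most

$$CmD\big(\log n+s\log(e+m/s)\big)\le CDr^2\delta^{-2}\log(e/\delta),$$

where we used $s\log(r/s)\le r$.

After discretizing $t$, the same bound holds for the uniform entropy of the vectors $(h^*(A_i)\vee t)_{i\le n}$. Symmetrization and chaining, stopped at scale $\rho$, give

$$E\Delta_{\mathcal S}(\hat\mu,\mu)\le C\rho+C\rho\int_\rho^1\frac{\sqrt{\log(e/\delta)}}{\delta}\,d\delta\le C\rho\log^{3/2}(e/\rho).\qquad\square$$

### 3.3. Determination of a lower bound for missing data

We use Assouad's lemma [25, Theorem 2.12] in the following form. Consider models indexed by $\sigma\in\{0,1\}^N$, and write $|\sigma-\sigma'|$ for the Hamming distance. If the distributions of the sample under neighboring indices have total variation distance at most $1/2$, then every estimator satisfies

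$$\max_\sigma E_\sigma|\hat\sigma-\sigma|\ge N/4. \tag{6}$$

The condition holds when $\int(\sqrt{d\mu_\sigma}-\sqrt{d\mu_{\sigma'}})^2\le1/(4n)$ for all neighbors.

**Lemma 5.** *Let $A_i^b\in\mathcal V^*$ for $i\le N$ and $b\in\{0,1\}$, and let $\gamma'>0$. Suppose that for every $\sigma\in\{0,1\}^N$ there is $h_\sigma\in\mathcal H(\mathcal S)$ with*

$$h_\sigma^*(A_i^{\sigma_i})\ge h_\sigma^*(A_i^{1-\sigma_i})+\gamma'\quad\text{for all }i.$$

*Then every estimator of the function $h\mapsto\mu h^*$ on $\mathcal H(\mathcal S)$ has expected uniform error at least $c\gamma'\min\{1,\sqrt{N/n}\}$, for some $\mu$ supported on these sets. The same holds for the Hausdorff error of every estimator of $[\mu]_0$.*

**Proof.** Put $\delta=\min\{1,\frac14\sqrt{N/n}\}$. Let $\mu_\sigma$ give mass $(1+\delta)/(2N)$ to $A_i^{\sigma_i}$ and mass $(1-\delta)/(2N)$ to $A_i^{1-\sigma_i}$. For neighbors, the Hellinger integral is at most $2\delta^2/N$, so (6) applies. Furthermore,

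$$(\mu_\sigma-\mu_{\sigma'})h_\sigma^*\ge\delta\gamma'|\sigma-\sigma'|/N.$$

Let $\hat\sigma$ index a function $h\mapsto\mu_{\hat\sigma}h^*$ nearest to the estimate. By the triangle inequality, the error is at least $\delta\gamma'|\hat\sigma-\sigma|/(2N)$, which proves the first claim. The second follows because the Hausdorff error bounds the error in all these upper expectations. □

**Example 1.** Place $2^N$ points $v_\sigma$ on a circle, and let $A_i^b$ be the convex hull of those with $\sigma_i=b$. Let $h_\sigma$ be the indicator of an open half-plane containing $v_\sigma$ and none of the other points. Lemma 5 applies with $\gamma'=1$ and every $N$. So for convex polygons with unrestricted numbers of vertices, the minimax error is bounded away from zero for all $n$, although Theorem 1 still holds.

For boxes, we need $N$ of order $Ds^2$ with a constant margin $\gamma'$. We shall store order $s$ bits in each entry of a matrix with order $Ds$ entries. The following lemma ensures that a wrong reading of an entry is visible in a fixed proportion of the coordinates.

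**Lemma 6.** *There is an absolute constant $\gamma\in(0,1/2]$ with the following property. For every sufficiently large multiple $m$ of 32, there are an affine subspace $W\subseteq\mathbb R^m$ defined by $3m/32$ equations, a vector $a\in\mathbb R^m$, and a set $T$ of at least $m/10$ coordinates such that, with $Z=W\cap\{0,1\}^m$:*

*(i) every element of $\{0,1\}^T$ is the restriction of an element of $Z$;*

*(ii) if $z\in W$ and $z'\in Z$ are different and $\langle a,z\rangle=\langle a,z'\rangle$, then more than $\gamma m$ coordinates of $z$ lie outside $\{0,1\}$.*

**Proof.** By [11, Section 2.2], there is $\gamma>0$ such that for all large multiples $m$ of 32 there is a $(3m/32)\times m$ zero-one matrix $G$, with 32 ones in each row, in which any set of at most $\gamma m$ columns is linearly independent modulo 2. Such columns have an odd maximal minor, so they are also independent over $\mathbb R$.

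On $\{0,1\}^m$, the map $z\mapsto Gz$ takes at most $33^{3m/32}\le2^{m/2}$ values. Thus some $W=\{z:Gz=b\}$, with $b$ integral, contains at least $2^{m/2}$ binary vectors. Since $\sum_{i<m/10}\binom mi\le2^{0.47m}$, the Sauer–Shelah lemma gives (i).

Choose the entries of $a$ linearly independent over $\mathbb Q$. If $z\in W$ has at most $\gamma m$ nonbinary coordinates, these are the unique solution of a rational linear system. So $z$ is rational, and $\langle a,z-z'\rangle=0$ forces $z=z'$. □

We also need a redundant description of affine subspaces. If $L=\{\psi_1=\dots=\psi_r=0\}$ with affine functions $\psi_j$, and $R\ge2r$, put

$$\ell_i=\sum_{j=1}^ri^{\,j-1}\psi_j\qquad(i=1,\dots,R). \tag{7}$$

All $\ell_i$ vanish on $L$. At each point outside $L$ more than half of them are nonzero, since a nonzero polynomial of degree less than $r$ has fewer than $r$ roots.

**Theorem 4.** *Let $1\le s\le D$. For every estimator $\hat{\mathcal P}$ there is a distribution $\mu$ on $\mathcal V_s^*$ such that, in the half-space distance,*

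$$E\,d_H(\hat{\mathcal P},[\mu]_0)\ge c\min\{1,s\sqrt{D/n}\}.$$

*It can be chosen so that every coordinate is either observed precisely or missing.*

**Proof.** Suppose first that $s$ is below an absolute constant. Half-spaces shatter $D+1$ affinely independent points. Pairing these points gives the hypothesis of Lemma 5 with $N\ge D/2$ and $\gamma'=1$, which suffices.

Otherwise, let $m$ be the largest multiple of 32 not exceeding $s/8$, and apply Lemma 6. Put $k=D-3m$, and write

$$v=(x,u,u',z)\in\mathbb R^k\times\mathbb R^m\times\mathbb R^m\times\mathbb R^m.$$

For $j\le k$, $l\le m$, $t\in T$ and $b\in\{0,1\}$, let $A_{jlt}^b$ be the observation

$$x=e_j,\qquad u_i=0\ \ (i\ne l),\qquad u'_l=0,\qquad z_t=b,$$

with the other $2m-1$ coordinates missing. The number of triples $(j,l,t)$ is $N=km|T|\ge cDs^2$.

Given $\sigma\in\{0,1\}^N$, choose $z^{jl}\in Z$ with $z_t^{jl}=\sigma_{jlt}$ for all $t\in T$. Define the $m\times k$ matrix $B$ by $B_{lj}=\langle a,z^{jl}\rangle$, and the affine subspace

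$$L=\Big\{v:\ u+u'=Bx,\ \ \sum_iu_i=\langle a,z\rangle,\ \ z\in W\Big\}.$$

On $L\cap A_{jlt}^b$ we have $u_l=B_{lj}$, and hence $\langle a,z\rangle=\langle a,z^{jl}\rangle$. There are two cases.

* If $b=\sigma_{jlt}$, the intersection contains a point with binary $z$: take $z=z^{jl}$, $u_l=B_{lj}$, and $u'_i=B_{ij}$ for $i\ne l$.
* If $b\ne\sigma_{jlt}$, every point of the intersection has $z\ne z^{jl}$. By Lemma 6, more than $\gamma m$ coordinates of $z$ are nonbinary.

Take the functions (7) for $L$, and put

$$h_1=\frac1{2R}\sum_{i=1}^R1\{\ell_i\ne0\},\qquad h_2=\frac1{4m}\sum_{i=1}^m\big(1\{z_i\ne0\}+1\{z_i\ne1\}\big).$$

Each indicator here is a sum of two indicators of open half-spaces. Therefore $h_1$, $h_2$ and $h_\sigma=-(h_1+h_2)/2$ belong to $\mathcal H(\mathcal S)$.

The function $h_1$ is zero on $L$ and exceeds $1/4$ elsewhere. The function $h_2$ equals $1/4$ plus a quarter of the proportion of nonbinary coordinates of $z$. Consequently $h_\sigma^*(A_{jlt}^b)=-1/8$ if $b=\sigma_{jlt}$, and $h_\sigma^*(A_{jlt}^b)\le-(1+\gamma)/8$ otherwise. Apply Lemma 5 with $\gamma'=\gamma/8$. □

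**Corollary 1.** *Fix a sufficiently small $\delta>0$, and let $\max\{1,\log D\}\le s\le D$. The least sample size at which $[\mu]_0$ can be estimated with expected half-space Hausdorff error at most $\delta$, for all $\mu$ on $\mathcal V_s^*$, is of exact order $Ds^2$. The constants depend only on $\delta$.*

**Proof.** Theorem 4 gives the lower bound. For $n=MDs^2$ we have $\rho\le(4+\log M)/\sqrt M$, so Theorem 3 gives the upper bound. □

**Example 2.** The elements of $\mathcal H(\mathcal S)$ are threshold networks with one hidden layer and $\ell^1$-bounded output weights. Use them as regression functions of $V_i$, with the response identically 1. The mean absolute residual of $h$ is then $1-Ph$. With precise covariates, $O(D)$ observations estimate all these risks to a fixed accuracy. With missing covariates, the proof of Theorem 4 shows that estimating all their identification intervals requires order $D^3$ observations.

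## 4. Regression

Let $V_i=(X_i,Y_i)\in\mathbb R^{D-1}\times\mathbb R$ and $p\in(0,1)$. Let $\mathcal F$ be a family of regression functions whose graphs form a semialgebraic family, such as polynomials of bounded degree or ReLU networks with a fixed architecture. Following [9], we define for $q\ge0$ the bands

$$\overline B_{f,q}=\{(x,y):|y-f(x)|\le q\},\qquad\underline B_{f,q}=\{(x,y):|y-f(x)|<q\}.$$

From now on, $\mathcal S$ is the family of these bands. The set

$$\mathcal Q_{f,q}=\big\{P:\ P(\overline B_{f,q})\ge p\ge P(\underline B_{g,q})\text{ for all }g\in\mathcal F\big\} \tag{8}$$

is convex. Membership means that $q$ is a $p$-quantile of the absolute residuals of $f$, and that every $g$ has a residual $p$-quantile of at least $q$. When quantiles are unique, this says that $f$ is optimal with loss $q$. The *sharp identification region* of the regression problem is

$$\mathcal I_\varepsilon(\mu)=\{(f,q):[\mu]_\varepsilon\cap\mathcal Q_{f,q}\ne\varnothing\}.$$

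**Example 3.** Consider constant regression functions, with $p=1/2$ and $\varepsilon=0$. The response is observed as $[0,1]$ with probability $4/5$ and as $\{1/2\}$ otherwise. For a fixed likelihood cutoff, with probability tending to 1, the minimax band of [9] has half-width $1/2$, and all constants in $(-1/2,3/2)$ are undominated.

If $q>1/4$, however, the open bands around $1/4$ and $3/4$ cover $[0,1]$, and both contain $1/2$. Their probabilities sum to at least $6/5$ under every compatible distribution, contradicting (8). So the sharp region contains only constants in $[-1/4,5/4]$.

### 4.1. Determination of confidence regions

A small violation of (8) can be removed by declaring a small additional fraction of the observations incorrect. Put $\kappa=\min\{p/3,1-p\}$.

**Lemma 7.** *For each $(f,q)$ there is a distribution $\nu$, depending only on $f(0)$, $q$ and $p$, such that*

$$\nu(\overline B_{f,q})\ge p+\kappa,\qquad\nu(\underline B_{g,q})\le p-\kappa\quad\text{for all }g\in\mathcal F.$$

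*If $\eta>0$ and $\operatorname{dist}([\mu]_\varepsilon,\mathcal Q_{f,q})\le\kappa\eta$, then $(f,q)\in\mathcal I_{\varepsilon+\eta}(\mu)$.*

**Proof.** Let $b=\min\{2p/3,1/2\}$. Put mass $b$ at each of the points $(0,f(0)\pm q)$. Divide the rest into atoms of mass at most $b$ on the same vertical line, more than $2q$ away from each other and from those two points. An open band contains at most one atom, and none if $q=0$. The first claim follows from $2b\ge p+\kappa$ and $b\le p-\kappa$.

For $\eta\ge1$, the second claim follows from $\nu\in[\mu]_1$. Otherwise, some $P\in[\mu]_\varepsilon$ violates the inequalities (8) by at most $\kappa\eta/(1-\eta)$. Then $(1-\eta)P+\eta\nu$ belongs to both $\mathcal Q_{f,q}$ and $[\mu]_{\varepsilon+\eta}$. □

Mixing an element of $\mathcal Q_{f,q}$ with any positive weight of $\nu$ makes the inequalities strict. Thus the convention for nonunique quantiles matters less than any increase of $\varepsilon$.

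Our confidence region is the maximum likelihood region $\mathcal I_{\varepsilon+\eta}(\hat\mu)$. We are interested in the inclusions

$$\mathcal I_\varepsilon(\mu)\subseteq\mathcal I_{\varepsilon+\eta}(\hat\mu)\subseteq\mathcal I_{\varepsilon+2\eta}(\mu). \tag{9}$$

**Theorem 5.** *The following hold for every $\mu$, $n$ and $\alpha\in(0,1)$.*

*(i) If $\mathcal V^*$ is semialgebraic, then with probability at least $1-\alpha$ the inclusions (9) hold for all $\varepsilon$, with*

$$\eta=\frac{K+\sqrt{\log(1/\alpha)}}{\kappa\sqrt n},$$

*where $K$ depends only on $\mathcal F$ and $\mathcal V^*$.*

*(ii) If $\mathcal F$ consists of the affine functions, $\mathcal V^*=\mathcal V_s^*$, and $\rho=(s+\log n)\sqrt{D/n}\le1$, the same holds with*

$$\eta=\frac C\kappa\Big(\rho\log^{3/2}(e/\rho)+\sqrt{\log(1/\alpha)/n}\Big).$$

*(iii) For arbitrary $\mathcal V^*$, let $\eta=C\kappa^{-1}\sqrt{(d+\log(2/\alpha))/n}$. For each fixed $\varepsilon$ and each fixed pair $(f,q)$, both membership implications in (9) hold with probability at least $1-\alpha$.*

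**Proof.** On the event $U_n\le\kappa\eta$, Lemma 7 applied to $\hat\mu$ and $\varepsilon$ gives the first inclusion. Applied to $\mu$ and $\varepsilon+\eta$, it gives the second. So (i) follows from Theorem 2, (4) and (5).

A nonempty affine band is a difference of two nested half-spaces, so the band distance is at most twice the half-space distance. Hence (ii) follows from Lemma 4, Theorem 3 and (4).

For (iii), apply Theorem 1 to $\mathcal Q_{f,q}$ with the error probabilities $\varepsilon$ and $\varepsilon+\eta$, and use Lemma 7 in the same way. □

In cases (i) and (ii), the inclusions pass simultaneously to all functions of $(f,q)$, including the regression function itself, single coefficients, and fitted values.

### 4.2. Determination of lower bounds for linear regression

For affine functions, $d=O(D)$, so by Theorem 5(iii) a single band can be examined with $O(D)$ observations. Determining the whole region is harder.

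**Theorem 6.** *Let $D\ge2$, $1\le s\le D$ and $p=1/2$, and let $\mathcal F$ consist of the affine functions. Suppose that a region $\mathcal R$, computed from $n$ observations, satisfies*

$$\Pr\big(\mathcal I_0(\mu)\subseteq\mathcal R\subseteq\mathcal I_\eta(\mu)\big)\ge9/10$$

*for every $\mu$ on $\mathcal V_s^*$. Then, for absolute constants $c,c'>0$:*

*(i) $\eta\ge c\min\{1,\sqrt{D/n}\}$;*

*(ii) if $\eta\le c'$, then $n\ge cDs$.*

**Proof.** (i) Take affinely independent $x_1,\dots,x_D\in\mathbb R^{D-1}$ and $\delta=\min\{1,\frac14\sqrt{D/n}\}$. For $\sigma\in\{-1,1\}^D$, let $\mu_\sigma$ give mass $(1+\delta\sigma_jy)/(2D(1+\delta))$ to the precise observation $(x_j,y)$, for $y=\pm1$. Spread the remaining mass uniformly over the points of a fixed vertical segment. Then (6) applies.

The graph of the function interpolating $\sigma$ has probability $1/2$. So on the event in the theorem, $\mathcal R$ contains a pair $(f,0)$, and the graph of every such $f$ has probability at least $1/2-\eta$. Each index with $f(x_j)\ne\sigma_j$ costs at least $\delta/(2D)$. Estimating $\sigma_j$ by the sign of $f(x_j)$ therefore gives expected Hamming error at most $2\eta D/\delta+D/10$. By (6), $\eta\ge3\delta/40$.

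(ii) For $s$ below an absolute constant, this follows from (i). Otherwise take $m$ as in the proof of Theorem 4, and $W,a,T,Z$ from Lemma 6. Write $v=(x,z,w,y)$, with $x\in\mathbb R^k$, $z\in\mathbb R^m$, $w=(w_0,\dots,w_{3m})$ and $k=D-4m-2$. We shall store order $s$ bits in each of $k$ regression coefficients, and let competing bands check how they are read.

*Step 1: the competing bands.* Take the functions (7) for $W$, with $R=m$, and choose $M>1$ larger than all $|\ell_i|$ on $[0,1]^m$. For $0\le\tau<1/2$, consider the $3m$ slabs

$$\{\tau<z_i<1-\tau\},\qquad\{\tau<\ell_i(z)<M\},\qquad\{\tau<-\ell_i(z)<M\}.$$

We claim that for some $\tau>0$, whenever $z'\in Z$, $t\in T$, and $z\in[0,1]^m$ has $z_t=1-z'_t$,

$$|\langle a,z-z'\rangle|>\tau\quad\text{or}\quad z\text{ lies in more than }\gamma m\text{ slabs}. \tag{10}$$

For $\tau=0$, this follows from (7) if $z\notin W$, and from Lemma 6 if $z\in W$. The sets defined by (10) are open, and as $\tau\downarrow0$ they increase to the set for $\tau=0$. Compactness of the finitely many faces of the cube proves the claim.

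Fix such a $\tau$, and write the slabs as $\{|\lambda_i(z)|<1\}$, with affine functions $\lambda_1,\dots,\lambda_{3m}$ satisfying $|\lambda_i|>1$ on $Z$. Define

$$g_i=\lambda_i(z)+w_i+(1-\lambda_i(0))w_0.$$

*Step 2: precise data that single out these bands.* Let $\theta>0$ be small; all terms $o(1)$ below refer to $\theta\to0$. Take the following independent variables:

* $x$ and $z$ are standard normal, and $u\sim N(0,\theta^{-2})$;
* each $\xi_i$, for $1\le i\le3m$, is zero with probability $3/5$ and is $N(0,\theta^{-2})$ otherwise;
* $\zeta=\pm(1-\theta)$ with equal probabilities.

Let $\Gamma$ be the distribution of $v$ when $w_0=0$, $w_i=u-\lambda_i(z)+\xi_i$, and $y=u+\zeta$. Since $g_i-y=\xi_i-\zeta$, we have $\Gamma(\underline B_{g_i,1})\ge3/5$.

On $\{w_0=0\}$, any affine regression function can be written as $g=\sum_ic_ig_i+b(x,z)$ with $b$ affine. Under $\Gamma$,

$$g-y=\Xi-\zeta,\qquad\Xi=\sum_ic_i\xi_i+\Big(\sum_ic_i-1\Big)u+b(x,z).$$

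Given which $\xi_i$ vanish, $\Xi$ is normal, with mean $b(0)$ and standard deviation at least $|\nabla b|$. Call a number *large* if its absolute value exceeds $\sqrt\theta$. If $u$ or a nonvanishing $\xi_i$ has a large coefficient, the standard deviation exceeds $\theta^{-1/2}$, and the conditional probability of $|g-y|\le1$ is $O(\sqrt\theta)$. For small $\theta$, the following cases are exhaustive, and their bounds are uniform in $g$.

1. If $\sum_ic_i-1$ is large, then $\Gamma(\overline B_{g,1})=o(1)$. In all other cases at least one $c_i$ is large.
2. If at least two $c_i$ are large, then $\Gamma(\underline B_{g,1})\le9/25+o(1)$.
3. If exactly one $c_i$ is large and $|b(0)|+|\nabla b|$ is large, then $\Gamma(\underline B_{g,1})\le3/10+o(1)$. Indeed, both values of $\zeta$ can give a point of the band only if $|\Xi|<\theta$. This has conditional probability $O(\sqrt\theta)$, because the standard deviation or the absolute mean of $\Xi$ exceeds $\sqrt\theta/2$.
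4. In the remaining case, $\Gamma(\underline B_{g,1})\le3/5+o(1)$, and the coefficients of $g$ on $\{w_0=0\}$ differ by $o(1)$ from those of some $g_i$. So $\underline B_{g,1}$ contains none of the points $(e_j,z,0,0)$ with $z\in Z$.

*Step 3: the models.* Put $N=k|T|\ge cDs$. For $\sigma\in\{0,1\}^N$, choose $z^j\in Z$ with $z_t^j=\sigma_{jt}$ for $t\in T$, and let

$$f_\sigma=\frac1\tau\Big(\sum_j\langle a,z^j\rangle x_j-\langle a,z\rangle\Big).$$

Define $\mu_\sigma$ as the mixture of three parts:

* with weight $1/2$, precise observations from $\Gamma$;
* with weight $1/5$ each, the two precise observations with $w_0=1$, $y=\pm1$, and all other coordinates zero;
* with weight $1/(10N)$ each, the boxes $A_{jt}=\{x=e_j,\ z\in[0,1]^m,\ z_t=\sigma_{jt},\ w=0,\ y=0\}$.

Select the point with $z=z^j$ in each $A_{jt}$. Then $\overline B_{f_\sigma,1}$ has probability at least $2/5+1/10=1/2$. An open band of half-width 1 contains at most one of the two atoms. By Step 2, its probability is at most

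$$\frac15+\max\Big\{\frac9{50}+\frac1{10},\ \frac3{10}\Big\}+o(1)=\frac12+o(1).$$

We now mix into every $\mu_\sigma$ the same weight $o(1)$ of precise observations from the distribution $\nu$ of Lemma 7. This distribution does not depend on $\sigma$, since $f_\sigma(0)=0$. With a suitable weight, we obtain $(f_\sigma,1)\in\mathcal I_0(\mu_\sigma)$.

*Step 4: separation.* Let $|\sigma-\sigma'|\ge N/10$ and $P\in[\mu_\sigma]_0$. The boxes with $\sigma_{jt}\ne\sigma'_{jt}$ have total mass at least $1/100-o(1)$. Let $\pi$ be the part of this mass that is placed outside $\overline B_{f_{\sigma'},1}$. Case 1 of Step 2 applies to $f_{\sigma'}$, and (10) applies to the rest of this mass. Hence

$$P(\overline B_{f_{\sigma'},1})\le\frac12-\pi+o(1),\qquad\frac1{3m}\sum_iP(\underline B_{g_i,1})\ge\frac12+\frac\gamma3\Big(\frac1{100}-\pi\Big)-o(1).$$

For small $\theta$, one of the inequalities (8) therefore fails by at least $\gamma/700$. Every element of $[\mu_\sigma]_\eta$ is within total variation distance $\eta$ of $[\mu_\sigma]_0$. So $(f_{\sigma'},1)\notin\mathcal I_\eta(\mu_\sigma)$ when $\eta<\gamma/700$.

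Choosing any $\hat\sigma$ with $(f_{\hat\sigma},1)\in\mathcal R$, when there is one, gives expected Hamming error at most $N/10+N/10<N/4$. The sample distributions for neighboring indices have total variation distance at most $n/(10N)$. By (6), $n>5N$. □

For bounded $s$, and in particular for interval responses with precise covariates, the accuracy in Theorem 5(ii) is therefore optimal up to logarithms when $p=1/2$. For $s=D$, a small fixed accuracy requires at least order $D^2$ observations, and order $D^3$ observations suffice.

## 5. Conclusion

The statistical uncertainty caused by imprecise data depends on the question asked. For one convex hypothesis, the usual VC rate holds with arbitrary observations. The whole identification region can be learned at the parametric rate from semialgebraic observations, but for boxes and the half-space distance its sample complexity is cubic in the dimension. In least quantile regression with semialgebraic data and functions, increasing the error probability of [9] by $O(n^{-1/2})$ accounts for the entire statistical uncertainty.

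Several points remain open. We have not closed the gap between $Ds$ and $Ds^2$ for the linear regression region, nor determined which logarithms in Theorem 3 are needed. Our constants are not explicit, and converting the accuracy in (9) into a distance between regression coefficients requires further assumptions. Finally, the results are statistical, and we give no efficient algorithm for computing the regions.
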